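# A Short Derivation and a Correction of the Efficient Influence Function for Subgroup Average Treatment Effects with Competing Risks

Claude

*Autonomous unpublished manuscript*

**Summary.** Efficient estimation of a treatment effect on the cumulative incidence of an event rests on the efficient influence function (EIF). Theorem 1 of Li, Talisa and Chang (2024) expresses this function through the subdistribution hazard and inverse probability of censoring weights. That theorem is false as stated, so it cannot be proved in full, and we give a counterexample that can be checked by hand. Under the same four assumptions, we determine when the EIF exists and derive its correct, previously known, form. The derivation handles censoring with Fubini's theorem and the tower property alone. We then prove the formula of Li et al. for every distribution at which it is true, and compute its excess variance at all others.

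## 1. Introduction

When patients face several types of event, treatments are often compared within a subgroup through the cumulative incidence function (CIF) of one type. The EIF of this contrast gives the smallest attainable asymptotic variance, and it supplies the equation solved by a targeted estimator.

Li et al. (2024) differentiate the subdistribution hazard to obtain the EIF for uncensored data, and then insert the censoring weights of Fine and Gray (1999). The first step is valid. The second preserves unbiasedness, but in general it does not produce an influence function of the nonparametric model.

The correct EIF is known. Ozenne et al. (2020) obtain it from the theory of coarsened data (Robins and Rotnitzky, 1992; van der Laan and Robins, 2003; Tsiatis, 2006), by describing all observed-data estimating functions and optimizing an augmentation term. Rytgaard and van der Laan (2021) state it in terms of cause-specific hazards. Closest to the present note is Theorem 3.2 of Mukhin et al. (2026). For a survival probability in an illness–death model, it writes the EIF as a weighted integral against the conditional mean of the outcome given the past. We use the same form. Their derivation assumes densities and works through a martingale representation of scores.

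Our general strategy is also classical. We exhibit the candidate as the conditional expectation of a full-data variable, which amounts to inverting the information operator (van der Vaart, 1998, Section 25.5). Explicit inverses for monotone coarsening belong to the theory cited above, and Wu and Cui (2026) give a recent application of the strategy. Variance comparisons of the kind in our Theorem 2 appear, for other estimators, in Mao (2026) and Mukhin et al. (2026).

This note makes two contributions. The first is a short proof of the correct formula. We write the full-data variable as a mixture of prediction errors, so that one use of the tower property gives both efficiency and orthogonality to the censoring scores. The proof uses no derivative of a hazard, no compensator, no martingale representation or isometry, and no projection onto a nuisance tangent space. It allows arbitrary time distributions, ties and unbounded weights. The second contribution is a necessary and sufficient condition for the formula of Li et al. to be correct.

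Section 2 fixes notation and Section 3 states the results. Section 4 gives the counterexample, and Section 5 discusses the consequences. Complete proofs are in the Web Appendices that follow the references.

## 2. Setting and Notation

### 2.1 Censored data with two event types

Let $A\in\{0,1\}$ be the treatment, $L$ the baseline covariates, and $W=(A,L)$. The event time is $T\in(0,\infty)$, its type is $\Delta\in\{1,2\}$, and the censoring time is $C\in[0,\infty]$. The full data are $O^F=(W,T,\Delta)$. We observe $O=(W,\widetilde T,\widetilde\Delta)\sim P$, where $\widetilde T=T\wedge C$ and $\widetilde\Delta=\mathbb 1(T\le C)\Delta$.

Suppressing the argument $W$, write

$$
F_j(t)=\Pr(T\le t,\Delta=j\mid W),\qquad S=1-F_1-F_2,\qquad G(t)=\Pr(C>t\mid W).
$$

Fix a horizon $t_0\in(0,\infty)$, let $\pi(a|L)=\Pr(A=a\mid L)$, and put

$$
Z=\mathbb 1(T\le t_0,\Delta=1),\qquad H=\frac{2A-1}{\pi(A|L)}.
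$$

Throughout, $\int_0^t$ means $\int_{(0,t]}$ and $0/0=0$.

### 2.2 Causal estimand

As in Li et al., all probabilities refer to one prespecified subgroup. Any variable that defines the subgroup and is not constant on it is included in $L$. Their assumptions are:

1. $(T,\Delta)$ equals the potential outcome $(T^a,\Delta^a)$ when $A=a$.
2. $(T^a,\Delta^a)$ is independent of $A$ given $L$.
3. $0<\pi(1|L)<1$ and $G(t_0)>0$ almost surely.
4. $(T,\Delta)$ is independent of $C$ given $W$.

The subgroup average treatment effect is then

$$
\Psi=E\{\tau(L)\},\qquad \tau(L)=F_1(t_0|1,L)-F_1(t_0|0,L).
$$

It is determined by $P$, because the observed cause-specific hazards equal those of $(T,\Delta)$ up to $t_0$.

## 3. Efficient Influence Function

### 3.1 Submodels and scores

Both the law of $O^F$ and the law of $C$ given $W$ are unknown. We perturb their joint law by the factor

$$
(1+\epsilon b)(1+\epsilon g), \tag{1}
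$$

where $b=b(O^F)$ and $g=g(W,C)$ are bounded, $E(b)=0$ and $E(g\mid W)=0$. For small $|\epsilon|$, this gives a probability law satisfying Assumptions 3 and 4. The submodels of Li et al. are those with $g=0$.

The perturbed law $P_\epsilon$ of $O$ has density $E\{(1+\epsilon b)(1+\epsilon g)\mid O\}$ with respect to $P$. Its score is therefore $E(b+g\mid O)$. A square-integrable, mean-zero function $D(O)$ is an *influence function* if

$$
\frac{d}{d\epsilon}\Psi(P_\epsilon)\Big|_{\epsilon=0}=E\{D\,(b+g)\}\quad\text{for all } b,g. \tag{2}
$$

The EIF is the unique influence function in the $L^2(P)$-closure of the linear space of scores (van der Vaart, 1998, Section 25.3).

That closure contains every square-integrable, mean-zero function of $O$, so the model is nonparametric. This fact is classical (Gill et al., 1997). Neither theorem below uses it, but Web Appendix C gives a proof for completeness.

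### 3.2 The corrected formula

Let $m(t)=\{F_1(t_0)-F_1(t\wedge t_0)\}/S(t)$ be the mean of $Z$ among subjects who are event-free at $t$. The prediction of $Z$ from follow-up to time $t$ is

$$
Q(t)=Z\,\mathbb 1(T\le t)+m(t)\,\mathbb 1(T>t).
$$

It starts at $Q(0)=F_1(t_0)$ and equals $Z$ from time $T\wedge t_0$ onward. Weight each change in this prediction by the inverse probability of observing it:

$$
\begin{aligned}
U&=\int_0^{t_0}\frac{\mathbb 1(C\ge t)}{G(t^-)}\,Q(dt)\\
&=\int_0^{\widetilde T\wedge t_0}\frac{m(dt)}{G(t^-)}
+\frac{\mathbb 1(\widetilde T\le t_0,\widetilde\Delta\ne0)}{G(\widetilde T^-)}\bigl\{\mathbb 1(\widetilde\Delta=1)-m(\widetilde T)\bigr\}.
\end{aligned} \tag{3}
$$

These are ordinary Stieltjes integrals. Indeed, $S(T^-)>0$ almost surely, so $Q$ is right-continuous and of bounded variation. The second line shows that $U$ is a function of $O$.

The derivation depends on one auxiliary variable. Let $\nu$ be the measure on $[0,t_0)$ with $\nu[0,u]=1/G(u)$, including its atom at zero. Define the mixture of prediction errors

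$$
B=\int\{Z-Q(u)\}\,\nu(du),
$$

which is a function of $O^F$. We will show that

$$
E(U\mid O^F)=Z-F_1(t_0),\qquad E(B\mid O)=U,\qquad E(U\mid W,C)=0. \tag{4}
$$

The first and third identities give (2), and the second gives efficiency.

**Theorem 1.** *Efficient influence function of $\Psi$.* Under Assumptions 1–4, an influence function exists if and only if $E(H^2U^2)<\infty$. In that case the EIF is

$$
D^*=HU+\tau(L)-\Psi. \tag{5}
$$

Both statements remain true when $G$ is known, that is, when only $g=0$ is allowed in (1).

The proof is in Web Appendix A. The moment condition holds, for example, if $\pi(A|L)G(t_0)$ is bounded away from zero.

To recognize (5), suppose that $F_1$ and $F_2$ are continuous, and let $\Gamma_j(dt)=F_j(dt)/S(t)$. Then $dm=-(1-m)\,d\Gamma_1+m\,d\Gamma_2$. Substitution in (3) gives the cause-specific form in Rytgaard and van der Laan (2021, Section 3.1).

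### 3.3 The subdistribution hazard formula

Put $N(t)=\mathbb 1(T\le t,\Delta=1)$ and $Y(t)=1-N(t^-)$. Let $\Lambda_1(dt)=F_1(dt)/\{1-F_1(t^-)\}$ and $M(dt)=N(dt)-Y(t)\Lambda_1(dt)$. Theorem 1 of Li et al. asserts that the EIF is

$$
D^\dagger=\int_0^{t_0}h(t)w(t)\,M(dt)+\tau(L)-\Psi, \tag{6}
$$

where

$$
h(t)=\frac{H\rho(t)}{G(t^-)},\qquad
\rho(t)=\frac{1-F_1(t_0)}{1-F_1(t)},\qquad
w(t)=\frac{\mathbb 1(C\ge T\wedge t)\,G(t^-)}{G\{(\widetilde T\wedge t)^-\}}.
$$

Write the integral in (6) as $HU^\dagger$. It turns out that $U^\dagger$ is (3) with $m$ replaced by $1-\rho$. This replacement is the mean of $Z$ over the subdistribution risk set, which retains subjects who have had a competing event. For an event-free subject at $t\le t_0$, it falls short of $m(t)$ by

$$
e(t)=\frac{m(t)F_2(t)}{1-F_1(t)}.
$$

**Theorem 2.** *Exact range of validity of (6).* Suppose that Assumptions 1–4 hold and that the EIF exists. Then $D^\dagger$ is the EIF if and only if

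$$
\Pr\{F_2(C)>0\ \text{ and }\ F_1(C)<F_1(t_0)\}=0. \tag{7}
$$

If (7) fails, $D^\dagger$ is not an influence function in the model of Section 3.1. In either case,

$$
E\{(D^\dagger)^2\}=E\{(D^*)^2\}+E\Bigl\{H^2\int e(u)^2S(u)\,\nu(du)\Bigr\}, \tag{8}
$$

and the last term is zero exactly when (7) holds.

The proof is in Web Appendix B. Condition (7) holds if there is no censoring before $t_0$, or if there is no competing event before $t_0$. It fails whenever censoring and both event types have positive conditional densities on $(0,t_0)$.

## 4. A Counterexample

### 4.1 Setup

Take $t_0=3$ and no covariates. Let $A$, $(T,\Delta)$ and $C$ be independent, with $\Pr(A=1)=1/2$. With probability $1/3$ each, a subject has

- a competing event at a time uniform on $(0,1)$;
- a main event at a time uniform on $(2,3)$;
- a main event at a time uniform on $(3,4)$.

With probability $1/2$ each, $C$ is uniform on $(1,2)$ or on $(4,5)$. Let both potential outcomes equal $(T,\Delta)$. Then Assumptions 1–4 hold, $H=\pm2$ and $\tau=\Psi=0$.

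### 4.2 Results

Within $[0,3]$, the measure $\Lambda_1$ is concentrated on $(2,3)$. There $G=1/2$ and $\rho\,d\Lambda_1=d\rho$, with $\rho(2)=2/3$ and $\rho(3)=1$. Also $m(0)=1/3$, and $m=1/2$ on $[1,2]$. Direct substitution in (6) and (3) gives the following values.

| Status at time 3 | Probability | $U^\dagger$ | $U$ |
|---|---|---|---|
| Competing event observed | $1/3$ | $-1/3$ | $-1/3$ |
| Censored | $1/3$ | $0$ | $1/6$ |
| Main event observed | $1/6$ | $4/3$ | $7/6$ |
| Event-free and uncensored | $1/6$ | $-2/3$ | $-5/6$ |

In (1), choose $b=0$ and $g=A\{\mathbb 1(C>3)-\mathbb 1(C<3)\}$. Only the censoring law changes, so $\Psi(P_\epsilon)=0$ for all $\epsilon$. However,

$$
E(D^\dagger g)=\tfrac16\cdot\tfrac43-\tfrac16\cdot\tfrac23=\tfrac19\ne0.
$$

Thus $D^\dagger$ violates (2). This refutation does not depend on Theorems 1 and 2.

Treating $G$ as known does not make $D^\dagger$ efficient. The table gives $\operatorname{var}(D^\dagger)=44/27$, whereas $\operatorname{var}(D^*)=42/27$.

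## 5. Discussion

The Fine–Gray weights ensure that $U^\dagger$ satisfies the first identity in (4). They do not ensure the third. A censored subject is known to have had neither type of event, and the prediction $1-\rho$ ignores part of that knowledge. The EIF therefore involves $F_2$ in general, although the estimand involves only $F_1$.

The same omission affects double robustness. In Section 4, regard $P_\epsilon$ as the true law and $P$ as the fitted law. The CIF and the propensity score are both fitted correctly, yet

$$
\Psi(P)-\Psi(P_\epsilon)+E_{P_\epsilon}\{D^\dagger(P)\}=\epsilon/9.
$$

The remainder formula in Section 3.3 of Li et al. gives zero for this quantity.

The discrepancy need not matter in a particular study. If follow-up is censored only at an administrative time beyond $t_0$, then (7) holds and the two formulas coincide. Otherwise, (8) measures the excess variance.

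## References

Fine, J. P. and Gray, R. J. (1999). A proportional hazards model for the subdistribution of a competing risk. *Journal of the American Statistical Association* **94**, 496–509.

Gill, R. D., van der Laan, M. J., and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics*, 255–294. Springer.

Li, R., Talisa, V. B., and Chang, C.-C. H. (2024). Doubly robust targeted estimation of subgroup average treatment effects for time-to-event outcomes with competing risks. arXiv:2407.18389.

Mao, L. (2026). Aalen–Johansen as an augmented IPCW estimator. arXiv:2611.32026.

Mukhin, Y., Oprea, T., Anderer, A., Yu, C. L., and Bradic, J. (2026). Surrogate-powered causal inference with censored outcomes. arXiv:2610.05486.

Ozenne, B. M. H., Scheike, T. H., Stærk, L., and Gerds, T. A. (2020). On the estimation of average treatment effects with right-censored time to event outcome and competing risks. *Biometrical Journal* **62**, 751–763.

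Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

Rytgaard, H. C. W. and van der Laan, M. J. (2021). One-step TMLE for targeting cause-specific absolute risks and survival curves. arXiv:2107.01537.

Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data*. Springer.

van der Laan, M. J. and Robins, J. M. (2003). *Unified Methods for Censored Longitudinal Data and Causality*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, S. and Cui, Y. (2026). Learning the average dose-response function with a right-censored treatment. arXiv:2611.19204.

## Web Appendix A: Derivation of the Corrected Formula

**Step 1: the identities (4).** Hold $W$ fixed. Let $x$ be a right-continuous path of bounded variation, determined by $O^F$ and constant from $t_0$ onward. Define

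$$
J(x)=\int_0^{t_0}\frac{\mathbb 1(C\ge t)}{G(t^-)}\,x(dt),
$$

so that $U=J(Q)$. We have $\Pr(C\ge t\mid O^F)=G(t^-)$ and $1/G(t^-)=\nu[0,t)$. By Fubini's theorem, these give respectively

$$
E\{J(x)\mid O^F\}=x(t_0)-x(0), \tag{A.1}
$$

$$
J(x)=\int\{x(C)-x(u\wedge C)\}\,\nu(du). \tag{A.2}
$$

Since $0\le Q\le1$, both $|U|$ and $|B|$ are at most $1/G(t_0)$. Taking $x=Q$ in (A.1) proves the first identity.

The $\sigma$-fields $\mathcal F_c=\sigma\{T\wedge c,\ \mathbb 1(T\le c)\Delta\}$ increase with $c$, and $Q(c)=E(Z\mid\mathcal F_c)$. By the tower property,

$$
E(B\mid\mathcal F_c)=\int\{Q(c)-Q(u\wedge c)\}\,\nu(du).
$$

At $c=0$ this says $E(B\mid W)=0$. Given $C=c$, the law of $(T,\Delta)$ is unchanged and $O$ generates $\mathcal F_c$. Comparison with (A.2) therefore gives $E(B\mid O,C)=U$.

Conditioning this equation on $O$ proves the second identity. Conditioning it on $(W,C)$ proves the third, because $E(B\mid W,C)=E(B\mid W)=0$.

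**Step 2: the derivative.** Under (1), the law of $O^F$ is multiplied by $1+\epsilon b$. Hence

$$
F_{1,\epsilon}(t_0)-F_1(t_0)=\epsilon\,\frac{E[\{Z-F_1(t_0)\}b\mid W]}{1+\epsilon E(b\mid W)}.
$$

Note that $E|H|=2$, and that $E\{f(1,L)-f(0,L)\}=E\{Hf(W)\}$ for bounded $f$. Differentiating $\Psi(P_\epsilon)=E\{(1+\epsilon b)\tau_\epsilon(L)\}$ by bounded convergence gives

$$
\frac{d}{d\epsilon}\Psi(P_\epsilon)\Big|_{\epsilon=0}=E(D^Fb),\qquad D^F=H\{Z-F_1(t_0)\}+\tau-\Psi. \tag{A.3}
$$

**Step 3: verification.** Suppose that $E(H^2U^2)<\infty$. By (4),

$$
E(D^*\mid O^F)=D^F,\qquad E(D^*\mid W,C)=\tau-\Psi.
$$

Thus $E(D^*)=0$, $E(D^*b)=E(D^Fb)$ and $E(D^*g)=0$, which proves (2).

If $|H|/G(t_0)$ is bounded, the second identity in (4) shows that $D^*$ is itself the score for $b=HB+\tau-\Psi$ and $g=0$. This completes the proof for bounded weights.

**Step 4: unbounded weights.** Let $H_k=H\,\mathbb 1\{|H|/G(t_0)\le k\}$. Then $b_k=H_kB$ is bounded with mean zero, and its score is $H_kU$.

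If $E(H^2U^2)<\infty$, the scores $H_kU+\tau-\Psi$ converge to $D^*$ in $L^2(P)$. Hence $D^*$ is the EIF.

Conversely, suppose that an influence function $D$ exists. By (4), (A.3) and (2),

$$
\|H_kU\|_2^2=E(H_k^2UB)=E(D^Fb_k)=E(Db_k)=E(D\,H_kU)\le\|D\|_2\|H_kU\|_2.
$$

Monotone convergence gives $\|HU\|_2\le\|D\|_2<\infty$.

Every score used to prove efficiency or necessity has $g=0$. The proof therefore also covers known $G$. ∎

## Web Appendix B: Comparison with the Subdistribution Hazard Formula

Hold $W$ fixed. If $F_1(t_0)=1$, then $\rho=0$, $e=0$ and $Q\equiv1$ almost surely. In this case $U^\dagger=U=0$, and the stratum contributes nothing to (7) or to the last term of (8). Assume from now on that $F_1(t_0)<1$.

**Step 1: the difference.** Since $d\rho=\rho\,d\Lambda_1$, the product rule gives

$$
\rho(t)M(dt)=\bar Q(dt),\qquad \bar Q(t)=1-\{1-N(t)\}\rho(t).
$$

On $\{C\ge T\wedge t\}$ we have $\widetilde T\wedge t=T\wedge t$. Therefore

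$$
U^\dagger=\int_0^{t_0}\frac{\mathbb 1(C\ge T\wedge t)}{G\{(T\wedge t)^-\}}\,\bar Q(dt).
$$

If $T\le t_0$, the integrand is constant on $[T,t_0]$, so all increments of $\bar Q$ on that interval may be moved to time $T$. Now $\bar Q(t_0)=Z$, and $\bar Q(t)=m(t)-e(t)$ for $t<T$, $t\le t_0$. Whether or not $T\le t_0$, it follows that

$$
R:=U-U^\dagger=J(y),\qquad y(t)=e(t)\mathbb 1(T>t).
$$

As in (3), $R$ is a function of $O$. Since $y(0)=y(t_0)=0$, equations (A.1) and (A.2) give

$$
E(R\mid O^F)=0,\qquad E(R\mid W,C)=J(eS). \tag{B.1}
$$

Here $eS=\{F_1(t_0)-F_1\}F_2/(1-F_1)$ on $[0,t_0]$. This path has bounded variation and vanishes at both ends.

**Step 2: the variance.** For any path $x$ as in Web Appendix A, Fubini's theorem gives

$$
E\{J(x)^2\mid O^F\}=\int_0^{t_0}\!\!\int_0^{t_0}\frac{x(ds)\,x(dt)}{G\{(s\wedge t)^-\}}=\int\{x(t_0)-x(u)\}^2\,\nu(du). \tag{B.2}
$$

Hence $E(R^2\mid W)=\int e^2S\,d\nu$. By (4) and (B.1), we also have $E(R\mid W)=0$ and $E(UR\mid W)=E(BR\mid W)=0$. Expand the square of $D^\dagger=D^*-HR$ conditionally on $W$, and then average over $W$. This proves (8), with both sides possibly infinite.

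**Step 3: the criterion.** We have $e(u)S(u)>0$ exactly when $F_2(u)>0$ and $F_1(u)<F_1(t_0)$. These inequalities force $0<u<t_0$. On that interval,

$$
\nu(du)=\frac{\Pr(C\in du\mid W)}{G(u^-)G(u)}.
$$

Thus (7) is equivalent to $\int e^2S\,d\nu=0$ almost surely, and hence to $D^\dagger=D^*$ almost surely.

Finally, suppose that $D^\dagger$ is an influence function. Then (2) gives $E(HRg)=0$ for every admissible $g$. Choose $g=H_kJ(eS)$, which is bounded by (A.2) and has mean zero given $W$ by (A.1). By (B.1) and (B.2),

$$
0=E(HRg)=E\Bigl\{H_k^2\int(eS)^2\,d\nu\Bigr\}\quad\text{for every }k.
$$

This implies (7). ∎

## Web Appendix C: Density of the Scores

Let $f(O)$ be square-integrable, of mean zero, and orthogonal to every score. Then $E(f\mid O^F)=0$ and $E(f\mid W,C)=0$. We show that $f=0$.

Hold $W$ fixed. Write $f=\alpha(T,\Delta)$ on $\{T\le C\}$ and $f=\beta(C)$ on $\{C<T\}$. For $t$ with $S(t)G(t)>0$, put $\alpha_t=\alpha\mathbb 1(T\le t)$ and $\beta_t=\beta\mathbb 1(C\le t)$. Both are square-integrable, because $G(t)E(\alpha_t^2)+S(t)E(\beta_t^2)\le E(f^2)$. Pointwise,

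$$
f\,(\alpha_t+\beta_t)=f^2\mathbb 1(\widetilde T\le t)+\alpha_t\beta_t.
$$

The left side has mean zero, so independence gives $E\{f^2\mathbb 1(\widetilde T\le t)\}=-E(\alpha_t)E(\beta_t)$. Since $E\{f\mathbb 1(C>t)\}=E\{f\mathbb 1(T>t)\}=0$, we also have

$$
G(t)E(\alpha_t)=-E\{f\mathbb 1(\widetilde T>t)\}=S(t)E(\beta_t).
$$

Thus $E(\alpha_t)E(\beta_t)\ge0$, and $f=0$ almost surely on $\{\widetilde T\le t\}$.

It remains to consider a possible atom of $\widetilde T$ at its upper endpoint $t^*$. In that case $G(t^{*-})>0$, and on $\{T=t^*\}$ we have $0=E(f\mid T,\Delta)=\alpha\,G(t^{*-})$. So $f$ vanishes outside $\{C=t^*<T\}$. It is constant on that event, and $E(f)=0$ gives $f=0$ almost surely. ∎
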